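\documentclass[10pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\ctr}{\operatorname{mid}}
\newcommand{\Jk}{J_{\mathrm{kn}}}
\newcommand{\Ju}{J_{\mathrm{un}}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

\begin{document}
\begin{center}
{\LARGE\bfseries The exact cost of AI validation:\\[2pt]
From minimax orders to sharp audit budgets\par}
\vspace{0.7em}
Claude. Autonomous unpublished manuscript
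\end{center}

\noindent\textbf{Abstract.}
An audit of best-of-$n$ search for all widths $n\le N$ pays for candidates and for truth labels. Fitas found the order of its minimax mean squared error, and Sarkar and Baichoo found the order of the cost of a simultaneous band. We determine the leading constants. With known score percentiles, the minimax error over all adaptive audits equals the value of a convex design problem, up to a relative error that vanishes with the risk, uniformly in $N$ and in the ratio of the budgets. For a band of any fixed half-width $\eps<1/2$ and coverage $1-\alpha$, the least expected number of labels is asymptotic, as $N\to\infty$, to $(1-\alpha)\log N\,\log(\alpha^{-1}\log N)/I(\eps)$, with an explicit rate function $I$. A nonadaptive audit attains this cost from within-task rankings alone. If also $\alpha\to0$, the least number of candidates is asymptotic to $N\log(1/\alpha)/J(\eps)$, and one audit attains both minima. We compute $J$ for every $\eps$ when percentiles are known, and for $\eps\le1/30$ on a single task when they are unknown. In the second case, a new extremal inequality shows that perfect scorers are the hardest to audit.

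\medskip
\noindent\textbf{Significance.}
Two audits with the same scaling law can differ severalfold in cost. We identify the limiting cost that no adaptive strategy can undercut, at a precision that stays fixed as search broadens. Ignorance of the score distribution and variation between tasks add nothing to the leading label cost. Ignorance of the score distribution does raise the candidate cost, by a factor that we calculate.

\section{Introduction}
Best-of-$n$ search returns the highest-scoring of $n$ generated answers. An evaluator who does not yet know which width will be deployed needs the reliability of that answer at every width up to some $N$. The evaluator pays once to generate a candidate and again to learn whether it is true.

Fitas \citep{fitas2026} proved that, with known score percentiles and expected budgets of $M$ candidates and $T$ labels, the minimax worst-width squared error has order $\min\{1,(1+\log N)/T+N/M\}$. The explicit upper and lower constants there differ by about three orders of magnitude. That paper asks for the sharp adaptive constants, and whether simultaneous confidence requires a further logarithmic factor.

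Sarkar and Baichoo \citep{sarkar2026} made the closest subsequent progress. For fresh tasks and deterministic resource caps, their Proposition~2 shows that a simultaneous band costs order $\eps^{-2}\log N\log(\alpha^{-1}\log N)$ labels and $\eps^{-2}N\log(1/\alpha)$ candidates. On a fixed benchmark, their Theorem~6 determines the candidate cost as $\eps\to0$ up to a logarithmic factor. They also show that unknown percentiles multiply the mean squared error asymptotically by $4/e$ when candidates are the bottleneck. The iterated logarithm and the ratio $4/e$ are therefore due to them.

We first replace the order statement of Fitas by an asymptotic equality that holds at every $N$. We then determine the leading constants of both certification costs. These constants are exact functions of $\eps$, and the lower bounds hold for expected budgets under arbitrary adaptive acquisition.

The lower bounds use the van Trees inequality \citep{gill1995}, Hoeffding's bound for sequential tests \citep{hoeffding1960}, and a product prior in the spirit of noisy computation \citep{feige1994}. The upper bounds use affine estimators derived from a hardest pair of laws \citep{donoho1994,juditsky2009} and the sampling unit of ranked-set sampling \citep{mcintyre1952}. In a different experiment, with one Bernoulli mean and nonresponse, Tao \citep{tao2026} gives conditions under which outcome feedback has no minimax value.

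\section{Results}
\subsection{Adaptive acquisition gains nothing to first order at any search breadth}
A candidate has a uniform score percentile $U$ and a truth label $Y\in\{0,1\}$. For an arbitrary measurable $f(u)=\Prb(Y=1\mid U=u)$, the reliability at width $n$ is
\begin{equation}
 \theta_n=\int_0^1k_n(u)f(u)\,du,\qquad k_n(u)=nu^{n-1}.
 \label{eq:target}
\end{equation}
Suppose that the audit sees the percentile of each candidate it draws. Following \citep{fitas2026}, put
\[
 \mathfrak R_N(M,T)=\inf_{\mathcal A}\sup_f\max_{n\le N}\E_f(\widehat\theta_n-\theta_n)^2,
\]
where $\mathcal A$ ranges over adaptive audits that use at most $M$ candidates and $T$ labels in expectation under every $f$. A fixed design is described by its label intensity $\nu$ on $[0,1]$. Define
\begin{equation}
 \cD_N(M,T)=\inf\left\{\max_{n\le N}\frac14\int_0^1\frac{k_n^2}{\nu}\ :\ 0<\nu\le M,\ \int_0^1\nu\le T\right\}.
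 \label{eq:design}
\end{equation}

\begin{theorem}[Sharp two-resource minimax law]\label{th:mse}
There is a universal constant $C$ such that, for all integers $N\ge2$ and $T\ge1$ and all real $M\ge T$,
\begin{equation}
 (1-C\zeta^{1/3})\,\cD_N(M,T)\le\mathfrak R_N(M,T)\le\cD_N(M,T),
 \qquad \zeta=\max\left\{\frac{\log(N+1)}T,\frac NM\right\}.
 \label{eq:mse}
\end{equation}
\end{theorem}

The upper bound is the importance-sampling audit of \citep{fitas2026}. The lower bound shows that this audit, with an optimized design, is asymptotically minimax whenever the risk tends to zero (SI Section S1). For example, the variance radius $2.1173$ computed there for $N=100$ now gives $\lim_{T\to\infty}T\,\mathfrak R_{100}(M,T)\approx0.5293$ for $M\ge100T$. As $N\to\infty$, uniformly in the budgets,
\begin{equation}
 \cD_N(M,T)=(1+o(1))\max\left\{\frac{\log N}{16T},\frac N{8M}\right\}.
 \label{eq:largeN}
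\end{equation}
Large-$N$ asymptotics of the mean squared error are also studied in \citep{sarkar2026}, and we claim no priority for Eq.~\ref{eq:largeN}. In the example it would give $0.2878$, so the finite-$N$ statement matters at practical widths.

\subsection{A simultaneous certificate has an exact label cost}
Call an audit an \emph{$(\eps,\alpha)$-certificate} if, under every admissible law,
\[
 \Prb\Bigl\{\max_{n\le N}|\widehat\theta_n-\theta_n|\le\eps\Bigr\}\ge1-\alpha.
\]
We consider three experiments. In the \emph{known} experiment, percentiles are observed as above. In the \emph{unknown} experiment, there is one task and only raw scores are observed. In the \emph{population} experiment, tasks are sampled independently, each has its own unknown law, and $\theta_n$ is averaged over tasks (Materials and methods).

Let $c(g)=-\frac12\log(1-g^2)$, the Kullback--Leibler divergence of a fair sign from a sign with mean $g$. Define
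\begin{equation}
 I(\eps)=\min_g\int_0^\infty c(g(y))\,\frac{dy}y,\qquad
 \Jk(\eps)=\min_g\int_0^\infty c(g(y))\,dy,
 \label{eq:rates}
\end{equation}
where both minima are over $g:(0,\infty)\to[0,1)$ with $\int_0^\infty e^{-y}g(y)\,dy\ge2\eps$. The minimizers are
\begin{equation}
 g=\tanh z,\qquad z=\tfrac12\arsinh(2\beta p),
 \label{eq:weights}
\end{equation}
with $p(y)=ye^{-y}$ for $I$ and $p(y)=e^{-y}$ for $\Jk$. The scalar $\beta$ makes the constraint an equality. Write
\[
 \cL(N,\alpha)=\log N\cdot\log\frac{\log N}{\alpha}.
\]

\begin{theorem}[Label cost at fixed precision]\label{th:labels}
Fix $0<\eps<1/2$ and $\alpha_0<1$. Let $T^*$ be the infimum, over $(\eps,\alpha)$-certificates, of the worst-case expected label count. In each of the three experiments, as $N\to\infty$ and uniformly in $0<\alpha\le\alpha_0$,
\begin{equation}
 T^*=(1+o(1))\,(1-\alpha)\,\frac{\cL(N,\alpha)}{I(\eps)}.
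 \label{eq:labels}
\end{equation}
Under a deterministic label cap, the same formula holds without the factor $1-\alpha$. For each fixed $\eta>0$, nonadaptive audits come within a factor $1+\eta$ of these costs using $O(N\log(2/\alpha))$ candidates.
\end{theorem}

The lower bound hides perturbations of the form Eq.~\ref{eq:weights} at a small fraction of the score scales. Protecting all scales at once then forces the full label cost on nearly every unperturbed scale (SI Section S3).

The matching audit generates $m$ candidates for a task and labels only the $r$th best. A large fixed $r$ locates that candidate accurately on the logarithmic tail scale, and $m$ runs through a geometric sequence. The estimator uses the weights $z$, which compress the importance weights $p$ (SI Sections S2 and S4). The factor $1-\alpha$ comes from abandoning the audit at random, a device familiar from noisy binary search \citep{benor2008,gretta2023}.

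We have $8\eps^2\le I(\eps)=8\eps^2+O(\eps^4)$. A record audit with a Hoeffding band, as in \citep{fitas2026}, uses at least $(1-o(1))\cL/(2\eps^2)$ labels. It therefore costs at least four times the optimum in the limit.

\subsection{One audit minimizes both budgets}
Let $d(a,b)=b-a+a\log(a/b)$ be the divergence between Poisson laws with means $a$ and $b$. Define
\begin{equation}
 \Ju(\eps)=\inf\bigl\{\max\{d(a,b_1),d(a,b_2)\}:\ a,b_1,b_2>0,\ e^{-b_1}-e^{-b_2}=2\eps\bigr\}.
 \label{eq:Ju}
\end{equation}
This is the least Chernoff information \citep{chernoff1952} between two Poisson laws whose masses at zero differ by $2\eps$.

\begin{theorem}[Joint cost of certification]\label{th:joint}
In the known experiment, fix $0<\eps<1/2$ and put $J=\Jk$. In the unknown experiment, fix $0<\eps\le1/30$ and put $J=\Ju$. Let $N\to\infty$ and $\alpha\to0$ at arbitrary relative rates. The expected budgets of every $(\eps,\alpha)$-certificate satisfy
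\begin{equation}
 T\ge(1-o(1))\frac{\cL(N,\alpha)}{I(\eps)},\qquad
 M\ge(1-o(1))\frac{N\log(1/\alpha)}{J(\eps)},
 \label{eq:joint}
\end{equation}
and each bound holds even if the other resource is free. A single certificate, whose acquisition does not depend on the labels, attains both bounds within a factor $1+o(1)$.
\end{theorem}

To first order, neither resource can be traded for the other. Almost all candidates serve widths within a constant factor of $N$, and almost all labels serve smaller widths (SI Sections S5 and S7).

\subsection{Perfect scorers are the hardest to audit without percentiles}
Suppose that every true answer outscores every false one and that true answers have probability about $b/N$. Then $\theta_N\approx1-e^{-b}$, and the audit must estimate a Poisson rate. This family produces Eq.~\ref{eq:Ju}. The main step in Theorem~\ref{th:joint} is to show that no interleaving of true and false answers is harder.

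In the Poisson limit of the score tail, consider two laws with reliabilities $p$ and $q$. We prove that their divergence per $N$ candidates is at least
\begin{equation}
 W(p,q)=\min\bigl\{d(-\log p,-\log q),\ d(-\log(1-p),-\log(1-q))\bigr\}
 \label{eq:W}
\end{equation}
(Lemma~\ref{lem:stack} in SI Section S6). The second entry is the divergence between two perfect scorers, and the first is that between two perfectly inverted scorers. The candidate penalty for unknown percentiles is thus $\Jk(\eps)/\Ju(\eps)$. Since $\Jk(\eps)\sim4\eps^2$ and $\Ju(\eps)\sim e\eps^2$, its limit as $\eps\to0$ agrees with the mean-squared-error ratio $4/e$ of \citep{sarkar2026}.

\section{Discussion}
None of the optimal audits consults an observed label when deciding what to acquire next. The choices that matter in the worst case are where labels are placed and how they are weighted. Adaptivity can still save resources at favorable laws, as the instance-dependent results of \citep{sarkar2026} show.

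Theorems~\ref{th:labels} and~\ref{th:joint} are limits. At fixed $\alpha$ the growing parameter is $\log\log N$, so they should not be used as finite-sample budget formulas. We report no empirical comparison.

Three cases of the candidate constant remain open: fixed $\alpha$, unknown percentiles with $\eps>1/30$, and the population experiment. We also do not claim that the exponent $1/3$ in Theorem~\ref{th:mse} is optimal.

\section{Materials and methods}
\paragraph{Experiments.}
Given a task, score--truth pairs are iid, and independent continuous keys break ties. An audit may draw a candidate, label any candidate drawn earlier, or stop, according to its history and a random seed. It stops almost surely, and each candidate yields at most one label. In the population experiment it may also open a new iid task. There $U$ is the within-task percentile, and Eq.~\ref{eq:target} holds with $f$ averaged over tasks. A population certificate is valid in the unknown experiment, and a certificate for the unknown experiment is valid in the known one. For Theorem~\ref{th:labels} it therefore suffices to prove the lower bound in the known experiment and the upper bound in the population experiment.

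\paragraph{Tail coordinates.}
Put $x=-\log u$, $\sigma=2Y-1$, and $\gamma(x)=2f(e^{-x})-1$. Let $E$ be a standard exponential variable. For real $s\ge1$ define $\mu_s=\E\gamma(E/s)$, so that $\mu_n=2\theta_n-1$. An error of $\eps$ in $\theta_n$ is an error of $2\eps$ in $\mu_n$. If $s\le s'$, the density of $E/s$ is at least $s/s'$ times that of $E/s'$. Hence
\begin{equation}
 \tfrac12|\mu_s-\mu_{s'}|\le\TV(E/s,E/s')\le1-s/s'\le\log(s'/s).
 \label{eq:modulus}
\end{equation}

\paragraph{Results quoted from earlier work.}
Apart from textbook inequalities, the proofs use two facts from \citep{fitas2026}, both only in Section S1. The first is that $\mathfrak R_N(M,T)\ge c_0\min\{1,\zeta\}$ for a universal $c_0>0$ (Theorem~2 there). The second is that the infimum of $\max_{n\le N}\int k_n^2/q$ over probability densities $q$ is $(\frac14+o(1))\log N$ (Section S3 there).

\section{Conclusions}
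For iid search with known percentiles, a convex design problem gives the adaptive minimax error to first order at every search breadth. Simultaneous certification has an explicit label cost at every fixed precision, and rankings within tasks suffice to attain it. At high confidence, the candidate cost is also explicit in the cases of Theorem~\ref{th:joint}, and the two minima are compatible.

\clearpage
\begin{center}{\LARGE\bfseries Supporting Information}\end{center}
\renewcommand{\theequation}{S\arabic{equation}}\setcounter{equation}{0}

\section*{S1. Proof of the sharp two-resource law}
In this section $C$ denotes universal constants.

\paragraph{Upper bound.}
We recall the construction of \citep{fitas2026}. Since $M\ge T$, any feasible $\nu$ can be increased until $\int\nu=T$. Accept each candidate with probability $\nu(U)/M$, and label the first $T$ accepted. This takes $M$ candidates in expectation. The estimator $\frac12+\sum_ik_n(U_i)(Y_i-\frac12)/\nu(U_i)$ is unbiased, with variance at most $\frac14\int k_n^2/\nu$.

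\paragraph{Partition and prior.}
For the lower bound we may assume $\zeta\le1$. Put $t=1-u$, $\Lambda=\log(N+1)$, $m=\lceil\Lambda\zeta^{-1/3}\rceil$, and $h=\Lambda/m$. Then $\frac12\zeta^{1/3}\le h\le\zeta^{1/3}$. The points $t_j=(e^{jh}-1)/N$ cut $[0,1]$ into cells $\Delta_1,\dots,\Delta_m$ whose lengths satisfy
\begin{equation}
 h/N\le\ell_j\le2h(t+1/N)\qquad(t\in\Delta_j).
 \label{si:cells}
\end{equation}
Let $f=f_j=\frac12+\omega_j$ on $\Delta_j$. The $\omega_j$ are independent with density $\delta^{-1}\cos^2(\pi\omega/2\delta)$ on $[-\delta,\delta]$, where $\delta=\zeta^{1/6}/4$. This density has Fisher information $\pi^2/\delta^2$.

Fix an audit and clip its estimates to $[0,1]$. Stopping it after a fixed number of actions preserves both budgets, and the Bayes risks converge as that number grows. We may thus assume that the number of actions is bounded. Let $L_j$ be the expected number of labels in $\Delta_j$ under the prior. Then $\sum_jL_j\le T$. Wald's identity for the number of candidates in $\Delta_j$ gives $L_j\le M\ell_j$.

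\paragraph{The van Trees step.}
Relative to its law under $f\equiv\frac12$, the transcript has density $\prod(1+2\sigma\omega_j)$, with one factor for each label and $j$ the cell of that label. The derivative in $\omega_j$ of the joint log density is
\[
 S_j=-\frac\pi\delta\tan\frac{\pi\omega_j}{2\delta}+\sum_{\text{labels in }\Delta_j}\frac{Y-f_j}{f_j(1-f_j)}.
\]
Given $\omega$, the sums are martingales that never move at the same step. The $S_j$ are therefore orthogonal, and
\[
 \E S_j^2\le\frac{4(L_j+b)}{1-4\delta^2},\qquad b=\frac{\pi^2}{4\delta^2}=4\pi^2\zeta^{-1/3}.
\]
Integration by parts in $\omega_j$ gives $\E[(\widehat\theta_n-\theta_n)S_j]=a_{nj}$, where $a_{nj}=\int_{\Delta_j}k_n$. By Bessel's inequality,
\begin{equation}
 \E(\widehat\theta_n-\theta_n)^2\ge\frac{1-4\delta^2}4\sum_j\frac{a_{nj}^2}{L_j+b}\qquad(n\le N).
 \label{si:vt}
\end{equation}

\paragraph{Comparison with a fixed design.}
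Set $\nu=(L_j+b)/\ell_j$ on $\Delta_j$. Then $\int\nu\le T+b\Lambda/h$ and $\nu\le M+bN/h$. Thus $\nu/(1+b\zeta/h)$ is feasible in Eq.~\ref{eq:design}, and $b\zeta/h\le C\zeta^{1/3}$. The Poincar\'e inequality on each cell and Eq.~\ref{si:cells} give
\[
 \int\frac{k_n^2}\nu-\sum_j\frac{a_{nj}^2}{L_j+b}
 =\sum_j\frac{\ell_j}{L_j+b}\int_{\Delta_j}\Bigl(k_n-\frac{a_{nj}}{\ell_j}\Bigr)^2
 \le\frac{8h^3}b\int_0^1\Bigl(t+\frac1n\Bigr)^3k_n'(1-t)^2\,dt\le C\zeta^{4/3}.
\]
The last step uses $|k_n'(1-t)|\le e^2n^2e^{-nt}$. Maximizing Eq.~\ref{si:vt} over $n$ yields
\[
 \mathfrak R_N\ge(1-4\delta^2)\left(\frac{\cD_N}{1+C\zeta^{1/3}}-C\zeta^{4/3}\right).
\]
Since $\cD_N\ge\mathfrak R_N\ge c_0\zeta$, Theorem~\ref{th:mse} follows.\qed

\paragraph{The large-$N$ value.}
Let $\rho$ be the maximum in Eq.~\ref{eq:largeN}. The quoted radius asymptote and $\int k_N^2\ge N/2$ give $\cD_N\ge(1-o(1))\rho$. Conversely, put $A=\sqrt{\log N}$ and
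\[
 \frac1\nu=\frac{8\rho}N+16\rho\,v,\qquad v(t)=\min\{(t-A/N)_+,1/A\}.
\]
Then $\nu\le M$ and $\int\nu\le\{\log(1+2N)+3A\}/(16\rho)\le(1+o(1))T$. Direct integration gives
\[
 \int k_n^2v\le\min\left\{\frac{n\,(1-A/N)^{2n}}{2(2n-1)},\frac nA\right\}\le\frac14e^{-2An/N}+\frac1{2\sqrt A}.
\]
Hence $\frac14\int k_n^2/\nu\le\rho\{(n+1)/N+e^{-2An/N}+2A^{-1/2}\}$. This bound is convex in $n$ and equals $(1+o(1))\rho$ at $n=0$ and $n=N$. Rescaling $\nu$ proves Eq.~\ref{eq:largeN}.

\section*{S2. Rate functions and the weighted estimator}
\paragraph{The minimizers.}
Let $\varrho$ be a measure, and let $p\ge0$ satisfy $2\eps<\int p\,d\varrho<\infty$. Consider minimizing $\int c(g)\,d\varrho$ subject to $\int pg\,d\varrho\ge2\eps$. With $z$ as in Eq.~\ref{eq:weights}, $\int p\tanh z\,d\varrho$ increases continuously in $\beta$ from $0$ to $\int p\,d\varrho$. Choose $\beta$ so that it equals $2\eps$. We have
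\begin{equation}
 c(\tanh z)=\log\cosh z\le z\le\beta p,\qquad c'(\tanh z)=\sinh z\cosh z=\beta p.
 \label{si:foc}
\end{equation}
Convexity gives $c(g)\ge c(\tanh z)+\beta p\,(g-\tanh z)$, so $\tanh z$ is a minimizer. The minimum is positive and finite. It is convex in $\eps$, so $I$ and $\Jk$ are continuous on $(0,\frac12)$.

The inequality $c(g)\ge g^2/2$ and Cauchy--Schwarz bound the minimum below by $2\eps^2/\int p^2d\varrho$. In Eq.~\ref{eq:rates} the integral $\int p^2d\varrho$ equals $1/4$ for $I$ and $1/2$ for $\Jk$. Taking $g$ proportional to $p$ matches these lower bounds up to $O(\eps^4)$.

\paragraph{The Poisson rate.}
We have
\begin{equation}
 d(a,b_1)+d(a,b_2)=2d\bigl(a,\sqrt{b_1b_2}\bigr)+\bigl(\sqrt{b_2}-\sqrt{b_1}\bigr)^2.
 \label{si:hellinger}
\end{equation}
The map $v\mapsto e^{-v^2}$ has largest absolute slope $\sqrt{2/e}$, attained at $v^2=\frac12$. Hence $\Ju(\eps)\ge e\eps^2$. Taking $a=\frac12$ and $\sqrt{b_1},\sqrt{b_2}$ symmetric about $\sqrt a$ gives $\Ju(\eps)\sim e\eps^2$.

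We also need
\begin{equation}
 \liminf_{\eps'\uparrow\eps}\Ju(\eps')\ge\Ju(\eps).
 \label{si:left}
\end{equation}
Take a triple that is feasible for $\eps'\in[\eps/2,\eps)$ and has value at most $\Ju(\eps)$. Then $b_1\le\log(1/\eps)$, and Eq.~\ref{si:hellinger} bounds $b_2$ in terms of $\eps$. For $\eps'$ near $\eps$, increasing $b_2$ by $O(\eps-\eps')$ makes the triple feasible for $\eps$. Since $\partial d/\partial b\le1$, this proves Eq.~\ref{si:left}.

\paragraph{The estimator.}
The next lemma is an explicit instance of the construction in \citep{juditsky2009}.

\begin{lemma}\label{lem:est}
Suppose that each of finitely many strata supplies $q$ signs, all independent, with mean $\gamma_j$ in stratum $j$. Given weights $a_j\ge0$, some estimator of $\mu=\sum_ja_j\gamma_j$ satisfies, for all values of the $\gamma_j$,
\[
 \Prb(|\widehat\mu-\mu|>2\eps)\le2e^{-q\mathcal I},\qquad
 \mathcal I=\inf\Bigl\{\sum_jc(g_j):0\le g_j<1,\ \sum_ja_jg_j\ge2\eps\Bigr\}.
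\]
\end{lemma}
\begin{proof}
If $\sum_ja_j\le2\eps$, take $\widehat\mu=0$. Otherwise choose $\beta$ and $z_j$ as above, with counting measure and $p_j=a_j$. Let $\widehat\mu=\beta^{-1}\sum_jz_j\bar\sigma_j$, where $\bar\sigma_j$ is the stratum average. The function $\gamma\mapsto\log(\cosh z_j+\gamma\sinh z_j)$ is concave. Its tangent at $-\tanh z_j$ and Eq.~\ref{si:foc} give
\[
 \log\E e^{z_j\sigma}\le-\log\cosh z_j+\beta a_j(\gamma_j+\tanh z_j)
\]
for a sign in stratum $j$. Summing over all signs gives $\log\E e^{q\beta\widehat\mu}\le-q\mathcal I+q\beta(\mu+2\eps)$. Markov's inequality bounds the upper tail, and reversing the signs bounds the lower tail.
\end{proof}

\section*{S3. The label lower bound for adaptive audits}
We work in the known experiment with unlimited candidates. Fix a small $\eta>0$. All constants below depend only on $\eps$ and $\eta$.

\paragraph{A perturbation.}
Take the minimizer for $I(\eps')$ with $\eps'$ slightly above $\eps$, and set it to zero outside $[e^{-G},e^G]$. For large $G$, the resulting function $g$ satisfies $\sup g<1$ and
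\begin{equation}
 \int_0^\infty e^{-y}g(y)\,dy>2\eps+4e^{-G},\qquad\int_0^\infty c(g(y))\,\frac{dy}y\le(1+\eta)I(\eps).
 \label{si:bump}
\end{equation}
The function $c(g)$ is bounded and unimodal in $\log y$. Comparing a sum with an integral, we can choose $w>0$ so small that
\begin{equation}
 \sum_{i\in\mathbb Z}c\bigl(g(e^{iw}x)\bigr)\le\frac{(1+2\eta)I(\eps)}w\qquad\text{for all }x>0.
 \label{si:overlap}
\end{equation}

\paragraph{A product prior.}
Choose an integer $m$ with $2G\le\eta mw$. Put $\ell=mw+2G$ and $B=\lfloor\ell^{-1}\log N\rfloor$. For $0\le b<B$, block $b$ is the set $\{x:b\ell\le-\log x<(b+1)\ell\}$. Its associated widths are $s_{bi}=\exp(b\ell+G+iw)\le N$ for $0\le i<m$. The function $g(s_{bi}x)$ vanishes outside block $b$.

Give the blocks independent states $\omega_b$. With probability $1-\eta$ the state is $0$, and $\gamma=0$ on the block. Each state $(i,\pm)$ has probability $\eta/(2m)$ and sets $\gamma(x)=\pm g(s_{bi}x)$ on the block. Outside the blocks put $\gamma=0$.

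The variable $E/s_{bi}$ falls outside block $b$ with probability at most $2e^{-G}$. By Eq.~\ref{eq:modulus}, rounding $s_{bi}$ down changes $\mu$ by at most $2e^{-G}$. Thus Eq.~\ref{si:bump} gives
\begin{equation}
 \omega_b=(i,\pm)\quad\Longrightarrow\quad\pm\mu_{\lfloor s_{bi}\rfloor}>2\eps,
 \label{si:sep}
\end{equation}
whatever the states of the other blocks.

\paragraph{Posterior errors accumulate over blocks.}
The likelihood of a stopped transcript is proportional to $\prod(1+\sigma\gamma(x))$, taken over the requested labels. Each factor involves at most one block, so the posterior $\Pi$ is a product measure. By Eq.~\ref{si:sep}, for any output and each $i$, at least one of the states $(i,+)$ and $(i,-)$ forces failure. Put
\[
 e_b=\max_i\min_\pm\Pi\{\omega_b=(i,\pm)\},\qquad\Sigma=\sum_be_b.
\]
The posterior probability of success is at most $\prod_b(1-e_b)\le e^{-\Sigma}$. A certificate therefore has $\E(1-e^{-\Sigma})\le\alpha$. Let $H=\{\Sigma\le\alpha/\eta\}$. Markov's inequality and $(1-e^{-v})^{-1}\le1+1/v$ give
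\begin{equation}
 \Prb(H)\ge1-\alpha-\eta.
 \label{si:H}
\end{equation}

\paragraph{A small posterior error requires many labels.}
Write $g=\tanh z$. Summing over the requested labels, define
\[
 Q_{bi}=\sum\log\cosh z(s_{bi}x),\qquad S_{bi}=\sum\sigma\,z(s_{bi}x).
\]
The likelihood ratio of state $(i,\pm)$ to state $0$ is $\exp(-Q_{bi}\pm S_{bi})$. Since $z$ is bounded, some $\tau>0$ satisfies $\log\cosh(\tau z)\le\tau\eta\log\cosh z$ throughout its range. Given $\omega_b=0$, the signs in block $b$ are fair, so the running values of $\exp\{\tau(\pm S_{bi}-\eta Q_{bi})\}$ are nonnegative supermartingales. Choose $K$ with $2me^{-\tau K}\le\eta$. Given $\omega_b=0$, with probability at least $1-\eta$ we have, at stopping,
\begin{equation}
 |S_{bi}|\le\eta Q_{bi}+K\qquad\text{for all }i.
 \label{si:regular}
\end{equation}

Call block $b$ \emph{regular} if Eq.~\ref{si:regular} holds and $\Pi\{\omega_b=0\}\ge\eta$. Conditioning on the transcript shows that $\Prb(\omega_b=0,\ \Pi\{\omega_b=0\}<\eta)\le\eta$. Each block is therefore regular with probability at least $1-3\eta$.

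Let $L_b$ be the number of labels in block $b$. Averaging over $i$ with Eq.~\ref{si:overlap} gives $\min_iQ_{bi}\le(1+2\eta)I(\eps)L_b/(mw)$. A regular block thus has
\begin{equation}
 e_b\ge c_1e^{-\kappa L_b},\qquad c_1=\frac{\eta^2e^{-K}}{2m},\qquad\kappa=\frac{(1+\eta)(1+2\eta)I(\eps)}{mw}.
 \label{si:eb}
\end{equation}

\paragraph{Counting labels.}
On $H$, at most $\eta B$ blocks have $e_b>\alpha/(\eta^2B)$. By Eq.~\ref{si:eb}, every other regular block contains at least $L_0=\kappa^{-1}\log(c_1\eta^2B/\alpha)$ labels, and $L_0>0$ for large $N$. The expected number of irregular blocks is at most $3\eta B$. The total label count $L$ therefore satisfies
\begin{equation}
 \E[L\mathbf 1_H]\ge(\Prb(H)-4\eta)BL_0,\qquad
 BL_0\ge\frac{1-o(1)}{(1+\eta)^2(1+2\eta)}\cdot\frac{\cL(N,\alpha)}{I(\eps)},
 \label{si:count}
\end{equation}
uniformly in $\alpha$. For an expected budget $T$, Eq.~\ref{si:H} gives $T\ge(1-\alpha-5\eta)BL_0$. For a deterministic cap, $\E[L\mathbf 1_H]\le T\,\Prb(H)$ gives $T\ge\{1-4\eta/(1-\alpha_0-\eta)\}BL_0$. Letting $\eta\downarrow0$ proves the label lower bounds in Theorems~\ref{th:labels} and~\ref{th:joint}.\qed

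\section*{S4. A label-optimal audit that uses only rankings}
We work in the population experiment. An audit \emph{covers} a set of widths at level $\alpha$ if, with probability at least $1-\alpha$, it estimates all their reliabilities within $\eps$. The symbol $C_\eps$ denotes constants depending only on $\eps$.

\begin{lemma}\label{lem:window}
Let $1\le N_1\le N_2$ be integers and $\ell=1+\log(N_2/N_1)$. A nonadaptive audit covers $[N_1,N_2]$ at level $\alpha$ with at most $C_\eps\ell\{\ell+\log(1/\alpha)\}$ labels and $C_\eps N_2\log(2/\alpha)$ candidates.
\end{lemma}
\begin{proof}
For integers $0\le i\le2\eps^{-1}\log(N_2/N_1)$, put $n_i=\lfloor N_2e^{-i\eps/2}\rfloor$. Run $\lceil2\eps^{-2}\log(2^{i+2}/\alpha)\rceil$ searches of width $n_i$ on fresh tasks, and label each winner. By Hoeffding's inequality, the average misses $\theta_{n_i}$ by more than $\eps/2$ with probability at most $2^{-i-1}\alpha$. Every integer $n\in[N_1,N_2]$ satisfies $n\le n_i<ne^{\eps/2}$ for some $i$, and then $|\theta_n-\theta_{n_i}|\le\eps/2$ by Eq.~\ref{eq:modulus}. Summing the costs over $i$ finishes the proof.
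\end{proof}

\begin{lemma}\label{lem:bulk}
Fix $0<\eps<1/2$, $\eta>0$, and $A\ge1$. For all large $N$ and every $\alpha\in(0,1)$, a nonadaptive audit covers $[1,N/A]$ at level $\alpha$ with at most $(1+\eta)\cL(N,\alpha)/I(\eps)$ labels and $C_\eps(N/A)\log(2/\alpha)$ candidates.
\end{lemma}
\begin{proof}
Choose $\eps'<\eps$ with $(1+\eta)I(\eps')>I(\eps)$, and put $\xi=2(\eps-\eps')/9$. Let $\Gamma$ be a gamma variable of shape $r$ and mean one, independent of $E$. Let $X_{r:m}$ be the $r$th smallest of $m$ independent standard exponentials. Make the following choices in order.
\begin{enumerate}
\item Choose an integer $r$ with $\TV(E\Gamma,E)\le\xi$. This is possible by Eq.~\ref{eq:modulus}, because $\Gamma\to1$ in probability as $r\to\infty$.
\item Choose $0<w\le\xi$ with $\TV(v\Gamma,\Gamma)\le\xi$ whenever $|\log v|\le w$.
\item Put $\Delta_l=(e^{-(l+1)w},e^{-lw}]$ and $a_l=\Prb(E\in\Delta_l)$. Choose an integer $D$ with $\sum_{|l|>D}a_l\le\xi$.
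\item Put $m_j=\lceil re^{jw}\rceil$. Choose $j_0\ge0$ with $\TV(X_{r:m_j},e^{-jw}\Gamma)\le\xi$ for all $j\ge j_0$. This is possible by Scheff\'e's lemma, since the density of $e^{jw}X_{r:m_j}$ converges pointwise to that of $\Gamma$.
\end{enumerate}

A \emph{probe of index $j$} opens a task, draws $m_j$ candidates, and labels the $r$th best. The percentile of that candidate is independent of the task, so its sign has mean $\gamma_j=\E\gamma(X_{r:m_j})$.

Let $i\ge j_0+D$ and start from $\mu_{e^{iw}}=\E\gamma(e^{-iw}E)$. Replace $E$ by $E\Gamma$. Next replace $E$ by $e^{-lw}$ on the event $E\in\Delta_l$. Then discard the terms with $|l|>D$. Finally replace $e^{-(i+l)w}\Gamma$ by $X_{r:m_{i+l}}$. These steps change the expectation by at most $2\xi$, $2\xi$, $\xi$, and $2\xi$. Together with Eq.~\ref{eq:modulus}, they give
\begin{equation}
 \Bigl|\mu_n-\sum_{|l|\le D}a_l\gamma_{i+l}\Bigr|\le9\xi=2(\eps-\eps')\qquad\text{for }e^{iw}\le n<e^{(i+1)w}.
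 \label{si:mixture}
\end{equation}

Let $N_1=\lfloor N/\log N\rfloor$. For each $j$ with $j_0\le j\le w^{-1}\log N_1+D$, run
\[
 q=\left\lceil\frac w{I(\eps')}\log\frac{6(1+w^{-1}\log N)}\alpha\right\rceil
\]
independent probes of index $j$. Apply Lemma~\ref{lem:est} with precision $\eps'$ to each sum in Eq.~\ref{si:mixture}. A feasible vector $(g_l)$ defines a step function on the cells $\Delta_l$ that is feasible for $I(\eps')$. Each cell has $dy/y$-measure $w$, so $\mathcal I\ge I(\eps')/w$. A union bound over $i$ shows that the probes cover $[e^{(j_0+D)w},N_1]$ at level $\alpha/3$. Uniformly in $\alpha$, they use $(1+o(1))\cL(N,\alpha)/I(\eps')$ labels and $O(qN_1)=o(N\log(2/\alpha))$ candidates.

Cover $[1,\lceil e^{(j_0+D)w}\rceil]$ and $[N_1,\lfloor N/A\rfloor]$ by Lemma~\ref{lem:window}, each at level $\alpha/3$. Both windows have $\ell=O(\log\log N)$. They add $o(\cL(N,\alpha))$ labels and at most $C_\eps(N/A)\log(2/\alpha)$ candidates.
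\end{proof}

\paragraph{Completion of Theorem~\ref{th:labels}.}
Lemma~\ref{lem:bulk} with $A=1$ gives the upper bound under a deterministic cap. For expected budgets, stop immediately with probability $(1-\eta)\alpha$, and otherwise run that audit at level $\eta\alpha$. The failure probability is at most $\alpha$. The expected label count is at most $(1-\alpha+\eta\alpha)(1+\eta)\cL(N,\eta\alpha)/I(\eps)$. Since $\cL(N,\eta\alpha)\sim\cL(N,\alpha)$ uniformly in $\alpha$, and $\eta$ is arbitrary, the theorem follows.\qed

\section*{S5. Candidate lower bounds}
\paragraph{A sequential three-point inequality.}
The argument follows \citep{hoeffding1960}. Let $P_0,P_1,P_2$ be mutually absolutely continuous admissible laws of one candidate, with $|\theta_N(P_1)-\theta_N(P_2)|>2\eps$. Reveal all labels for free. For $i=1,2$, let $\kappa_i$ and $v_i$ be the mean and variance of $\log(dP_0/dP_i)$ under $P_0$. Let $Z_i$ be the sum of these log ratios over the $K$ inspected candidates.

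Every output fails under at least one of $P_1$ and $P_2$. A change of measure and Jensen's inequality give
\[
 2\alpha\ge\E_0\exp(-\max_iZ_i)\ge\exp(-\E_0\max_iZ_i).
\]
Also $\max_iZ_i\le K\max_i\kappa_i+\sum_i|Z_i-K\kappa_i|$. Wald's second identity gives $\E_0(Z_i-K\kappa_i)^2=v_i\E_0K$. Hence
\begin{equation}
 \log\frac1{2\alpha}\le M\max_i\kappa_i+2\sqrt{M\max_iv_i}.
 \label{si:three}
\end{equation}
If $N\max_i\kappa_i\le J'+o(1)$ and $Nv_i=O(1)$, it follows that $M\ge(1-o(1))N\log(1/\alpha)/J'$ as $N\to\infty$ and $\alpha\to0$.

\paragraph{Known percentiles.}
Let $g=\tanh z$ be the minimizer for $\Jk(\eps')$, where $\eps'>\eps$. Take $\gamma=0$ under $P_0$, and $\gamma(x)=\pm g(Nx)$ under the alternatives. Their targets are $\frac12\pm\eps'$. The log ratios are $\log\cosh z(Nx)\mp\sigma z(Nx)$. The density of $x$ is at most one and $z(y)\le\beta e^{-y}$, so $N\kappa_i\le\Jk(\eps')$ and $Nv_i=O(1)$. Now let $\eps'\downarrow\eps$.

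\paragraph{Unknown percentiles.}
For $b>0$, let a candidate be true with probability $1-e^{-b/N}$. Give true candidates uniform scores on $(1,2)$ and false candidates uniform scores on $(0,1)$. Then $\theta_N=1-e^{-b}$. Take a nearly optimal triple $(a,b_1,b_2)$ in Eq.~\ref{eq:Ju}, increase $b_2$ slightly, and use the three values for $P_0,P_1,P_2$. The log ratios equal $\log(a/b_i)+o(1)$ at a true candidate and $(b_i-a)/N$ at a false one. Thus $N\kappa_i\to d(a,b_i)$ and $Nv_i=O(1)$, and $J'$ can be taken arbitrarily close to $\Ju(\eps)$. This completes the lower bounds in Theorem~\ref{th:joint}.\qed

\section*{S6. An extremal inequality for unknown percentiles}
For $p,q\in(0,1)$, put $W_0(p,q)=d(-\log p,-\log q)$ and $W_1(p,q)=W_0(1-p,1-q)$, so that $W=\min\{W_0,W_1\}$. We use the conventions $d(0,b)=b$ and $d(a,0)=\infty$ for $a>0$. Both $W_0$ and $W_1$ vanish at $q=p$, and
\begin{equation}
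 \partial_qW_0(p,t)=\frac{\log(t/p)}{t\log(1/t)},\qquad
 \partial_qW_1(p,t)=\frac{\log\{(1-p)/(1-t)\}}{(1-t)\log\{1/(1-t)\}}.
 \label{si:deriv}
\end{equation}

\subsection*{S6.1. Comparing the two branches}
\begin{lemma}\label{lem:branch}
We have $W_0(p,q)\le W_1(p,q)$ if $p,q\ge\frac12$, and also if $p\ge1-1/e$.
\end{lemma}
\begin{proof}
Both derivatives in Eq.~\ref{si:deriv} have the sign of $t-p$. Let $R(p,t)$ be the second divided by the first. It suffices to show $R(p,t)\ge1$ for $t$ strictly between $p$ and $q$. The quotient of the numerators is the chord slope of the convex function $v\mapsto-\log(1-e^v)$ between $\log p$ and $\log t$. Thus $R$ increases with $p$, and only two cases need checking.

\emph{Case $p=\frac12$, $t>\frac12$.} Write $t=(1+u)/2$. The inequality $R\ge1$ rearranges to
\[
 \frac{1+u}{\log(1+u)}+\frac{1-u}{\log(1-u)}\ge\frac2{\log2}.
\]
Since $x/\log x=(x-1)^{-1}\int_1^2x^s\,ds$, the left side equals $\int_1^2s\int_{-1}^1(1+uv)^{s-1}\,dv\,ds$. This is an even concave function of $u\in[-1,1]$. It is therefore at least its value at $u=1$, which is $2/\log2$.

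\emph{Case $p=1-1/e$, $t<p$.} Write $t=1-e^{-l}$ with $0<l<1$. Then
\[
 t\,|\partial_qW_1|=\frac{(1-l)(e^l-1)}l\ge1-\frac{l(1+l)}2,\qquad
 t\,|\partial_qW_0|=1-\frac{\log(1/p)}{\log(1/t)}.
\]
We need $\frac12l(1+l)\log(1/t)\le\log(1/p)$. Equality holds at $l=1$, so it suffices that the left side increases with $l$. By $\log(1/t)\ge2(1-t)/(1+t)$ and $1/t\le1+1/l$, its logarithmic derivative is
\[
 \frac1l+\frac1{1+l}-\frac{1-t}{t\log(1/t)}\ge\frac1{2l}+\frac1{1+l}-1\ge0.\qedhere
\]
\end{proof}

\subsection*{S6.2. Interleaving true and false answers cannot lower the divergence}
Fix labels $y_1,\dots,y_m\in\{0,1\}$. For lengths $\mathbf a=(a_1,\dots,a_m)$ with $a_j\ge0$, let the profile $\phi_{\mathbf a}$ take the values $y_1,\dots,y_m$ on consecutive intervals of these lengths, starting from zero, and the value $\frac12$ afterwards. We call the intervals \emph{layers} and put
\[
 F(\mathbf a)=\int_0^\infty e^{-t}\phi_{\mathbf a}(t)\,dt\in(0,1).
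\]

\begin{lemma}\label{lem:stack}
For any labels and any lengths $\mathbf a$ and $\mathbf b$, we have $W(F(\mathbf a),F(\mathbf b))\le\sum_jd(a_j,b_j)$.
\end{lemma}
\begin{proof}
Start from $(p,q)=(\frac12,\frac12)$ and insert the layers at the front of both profiles, in the order $m,\dots,1$. Grow a layer with label $y$ and lengths $(a,b)$ linearly during one unit of time. The two integrals then obey $\dot p=a(y-p)$ and $\dot q=b(y-q)$, and they stay in $(0,1)$. It suffices to bound the upper right derivative of $W(p,q)$ by $d(a,b)$.

We first show that $\dot W_1\le d(a,b)$ on the region
\[
 \Omega=\{p\le\tfrac12\}\cup\{q\le p\le1-1/e\}.
\]
Put $\lambda=-\log(1-p)$, $\rho=-\lambda^{-1}\log(1-q)$, and $A=e^\lambda-1$. Recall that $d(a,b)\ge au-b(e^u-1)$ for every real $u$. If $y=1$, then $\dot W_1=-a\log\rho+b(1-1/\rho)$, which is the case $u=-\log\rho$. If $y=0$, then
\[
 \dot W_1=aA\log\rho-b\,(e^{\rho\lambda}-1)(1-1/\rho).
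\]
Taking $u=A\log\rho$, it suffices to prove $(\rho-1)\{\varphi(\rho)-\psi(\rho)\}\ge0$, where
\[
 \varphi(\rho)=\frac{e^{\rho\lambda}-1}\rho,\qquad
 \psi(\rho)=\frac{\rho^A-1}{\rho-1}=A\int_0^1(1-v+v\rho)^{A-1}\,dv.
\]
The function $\varphi$ is increasing and convex, and $\varphi(1)=\psi(1)=A$. If $p\le\frac12$, then $A\le1$ and $\psi$ is nonincreasing, which gives the inequality. On the rest of $\Omega$ we have $\rho\le1$, $\lambda\le1$, and $1<A<2$. There $\psi-\varphi$ is concave on $[0,1]$, with endpoint values $1-\lambda\ge0$ and $0$. Hence $\psi\ge\varphi$, as required.

By the symmetry $(p,q,y)\mapsto(1-p,1-q,1-y)$, we also have $\dot W_0\le d(a,b)$ whenever $p\ge\frac12$. Consider a point with $p\ge\frac12$. Either $W=W_0$ there, or $W_1<W_0$ and Lemma~\ref{lem:branch} places the point in $\Omega$. In both cases a branch that equals $W$ at this point has derivative at most $d(a,b)$. Since $W$ never exceeds that branch, its upper right derivative obeys the same bound. Points with $p\le\frac12$ follow by symmetry.
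\end{proof}

\subsection*{S6.3. The resulting intervals are short}
\begin{lemma}\label{lem:width}
Let $0<\eps\le1/30$ and $0<\delta<\Ju(\eps)$. For each $p\in(0,1)$, the set $\{q:W(p,q)\le\delta\}$ is an interval of length less than $2\eps$. Its midpoint $\ctr(p)$ is uniformly continuous in $p$.
\end{lemma}
\begin{proof}
For $a>0$, the set $\{b:d(a,b)\le\delta\}$ is a compact subinterval of $(0,\infty)$ containing $a$. Its endpoints are increasing in $a$, because implicit differentiation gives $db/da=\log(b/a)/(1-a/b)>0$. The set in the lemma is thus a union of two compact intervals containing $p$. Its endpoints are bounded, continuous, and monotone in $p$, hence uniformly continuous.

Suppose that it contains points $q_-\le p\le q_+$ with $q_+-q_-=2\eps$. By Eq.~\ref{eq:Ju}, no single branch can be at most $\delta$ at both $q_-$ and $q_+$. Lemma~\ref{lem:branch} and its reflection show that $W=W_0$ when both arguments are at least $\frac12$, and $W=W_1$ when both are at most $\frac12$. The only remaining possibility is
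\[
 q_-<\tfrac12<q_+,\qquad W_1(p,q_-)\le\delta,\qquad W_0(p,q_+)\le\delta.
\]
Reflection about $\frac12$ preserves these conditions, so we may assume $q_-\ge\frac12-\eps$. Put $h=1-2q_->0$. Then $q_++h\le\frac12+3\eps<e^{-1/2}$.

The function $\Phi(t)=t^2\log(1/t)$ increases on $(0,e^{-1/2}]$. By Eq.~\ref{si:deriv},
\[
 W_0(p,q)=\int_p^q\!\!\int_p^t\frac{t}{r\,\Phi(t)}\,dr\,dt,\qquad
 W_1(p,q)=\int_p^q\!\!\int_p^t\frac{1-t}{(1-r)\,\Phi(1-t)}\,dr\,dt.
\]
For $p\le r\le t\le q_+$, shifting $r$ and $t$ by $h$ does not increase $t/r$ and does not decrease $\Phi(t)$. Hence $W_0(p+h,q_++h)\le W_0(p,q_+)\le\delta$. For $q_-\le t\le r\le p$, we have $1-t\le t+h<e^{-1/2}$, and so
\[
 \frac{t+h}{(r+h)\,\Phi(t+h)}\le\frac1{\Phi(t+h)}\le\frac1{\Phi(1-t)}\le\frac{1-t}{(1-r)\,\Phi(1-t)}.
\]
Hence $W_0(p+h,q_-+h)\le W_1(p,q_-)\le\delta$. The shifted triple contradicts $\delta<\Ju(\eps)$.
\end{proof}

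\section*{S7. Attaining both budgets}
\subsection*{S7.1. Reduction to the largest widths}
Fix a large $A$, and cover $[1,N/A]$ at level $\alpha/2$ by Lemma~\ref{lem:bulk}. Its label cost is within any prescribed factor of the optimum. Its candidate cost is an arbitrarily small multiple of $N\log(1/\alpha)$ once $A$ is large. It remains to show that, for fixed $A$ and any $J'<J(\eps)$, the widths in $[N/A,N]$ can be covered at level $\alpha/2$ with
\begin{equation}
 O(\log(1/\alpha))\text{ labels}\quad\text{and}\quad\text{at most }(1+o(1))N\log(1/\alpha)/J'\text{ expected candidates}.
 \label{si:goal}
\end{equation}
These labels are $o(\cL(N,\alpha))$. Letting the fixed parameters approach their limits sufficiently slowly then proves Theorem~\ref{th:joint}.

In this section put $y=N(1-u)$ and $s=n/N\in[1/A,1]$. Let $\tilde f(y)=f(1-y/N)$, extended by zero for $y>N$. Since $(1-t/n)_+^{n-1}\to e^{-t}$ in $L^1(0,\infty)$,
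\begin{equation}
 \theta_n=\int_0^\infty se^{-sy}\tilde f(y)\,dy+o(1),
 \label{si:poisson}
\end{equation}
uniformly in $f$ and in $n\ge N/A$. Both constructions use cells $\Delta_j=[jw,(j+1)w)$ for $0\le j<D$, with fixed $w$ and $D$. For $N\ge Dw$, a candidate falls in each cell with probability $w/N$.

\subsection*{S7.2. Known percentiles}
Choose $\eps'<\eps$ with $\Jk(\eps')>J'$. Choose $w$ and $D$ with $4w+e^{-Dw/A}<2(\eps-\eps')$. Draw candidates until every cell contains at least $q$, and label the first $q$ in each. The signs are independent, and their mean $\gamma_j$ is the average of $2\tilde f-1$ over $\Delta_j$. Each cell's waiting time has mean $qN/w$ and standard deviation at most $\sqrt q\,N/w$. The expected candidate count is therefore at most $(q+D\sqrt q)N/w$.

Put $a_j(s)=\int_{\Delta_j}se^{-sy}dy$. Within a cell, the normalized exponential density is within total variation $w$ of the uniform density. Fix a finite grid in $[1/A,1]$ with logarithmic spacing at most $w$, and let $s'$ be a grid point adjacent to $s$. Equations~\ref{eq:modulus} and~\ref{si:poisson} give, for large $N$,
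\[
 \Bigl|\mu_n-\sum_ja_j(s')\gamma_j\Bigr|\le4w+e^{-Dw/A}+o(1)\le2(\eps-\eps').
\]
Apply Lemma~\ref{lem:est} with precision $\eps'$ at each grid point. A feasible vector $(g_j)$ defines a step function $g$ for which $y\mapsto g(y/s')$ is feasible for $\Jk(\eps')$. Thus $\mathcal I\ge\Jk(\eps')/(ws')\ge J'/w$. The grid has fixed size, so $q=(w/J')\log(1/\alpha)+O(1)$ suffices. This proves Eq.~\ref{si:goal}.

\subsection*{S7.3. Unknown percentiles}
\paragraph{Constants.}
By Eq.~\ref{si:left}, choose $\eps'<\eps$, $\delta<\Ju(\eps')$, and $\eta>0$ with $(1-\eta)\delta>J'$. Let $\ctr$ be the midpoint map of Lemma~\ref{lem:width} for $(\eps',\delta)$. Choose $0<\xi\le(\eps-\eps')/6$ so that moving the argument of $\ctr$ by at most $2\xi$ changes its value by at most $(\eps-\eps')/2$. Then choose $H$, $w$, and $D$ with
\[
 e^{-H/A}\le\xi,\qquad w<\xi/2,\quad d(\xi/2,w)>\delta,\qquad Dw>H,\quad d(H,Dw)>\delta.
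\]

\paragraph{The audit.}
Draw a Poisson number of candidates with mean $kN$. Label the best $\lceil kH\rceil$, or all of them if there are fewer. For width $n=sN$, treat each labeled candidate as a layer of length $s/k$, in decreasing score order. Let $\widehat p_n$ be the resulting value of $F$, and report $\widehat\theta_n=\ctr(\widehat p_n)$. The statistic $\widehat p_n$ is an exponential-weight version of the usual rank-weighted best-of-$n$ estimator \citep{nakano2021}. The cells appear only in the analysis.

\paragraph{A likely event.}
Form $2D$ layers by listing the cells in order, each with a true layer followed by a false one. Let $\mathbf b$ have entries $\int_{\Delta_j}\tilde f$ and $\int_{\Delta_j}(1-\tilde f)$. Let $k\mathbf a$ list the corresponding numbers of true and false candidates drawn, whether labeled or not. These counts are independent Poisson variables with means $k\mathbf b$.

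A Poisson variable $Z$ with mean $\lambda$ satisfies $\Prb\{d(Z,\lambda)>t\}\le2e^{-t}$ by the two Chernoff bounds. Hence $\E e^{(1-\eta)d(Z,\lambda)}\le2/\eta$. Since $d$ is homogeneous of degree one, the event $\mathcal G=\{\sum_id(a_i,b_i)\le\delta\}$ satisfies
\[
 \Prb(\mathcal G^c)\le(2/\eta)^{2D}e^{-(1-\eta)k\delta}.
\]
This is at most $\alpha/2$ for some $k=\log(1/\alpha)/J'+O(1)$, which meets the budgets in Eq.~\ref{si:goal}.

\paragraph{Accuracy on that event.}
On $\mathcal G$, every $a_i$ is at most $\xi/2$, because $b_i\le w$ and $d(\xi/2,w)>\delta$. The log-sum inequality gives $d(\sum_ia_i,Dw)\le\delta$, so $\sum_ia_i>H$. In particular, all labeled candidates lie in the cells.

We use two properties of $\int e^{-t}\phi(t)\,dt$ for profiles with values in $[0,1]$. Changing $\phi$ beyond $t_0$ changes the integral by at most $e^{-t_0}$. Redistributing $\phi$ within disjoint intervals of length at most $h$, while preserving its mass on each, changes the integral by at most $h$. The second property holds because the two integrals are within a factor $e^h$ of each other and are at most one.

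Extend the profile of $\widehat p_n$ to all candidates in the cells, and then move the true candidates to the front of each cell. The result is $\phi_{s\mathbf a}$, so $|\widehat p_n-F(s\mathbf a)|\le2\xi$. The same two properties, applied to $\tilde f(t/s)$ and combined with Eq.~\ref{si:poisson}, give $|\theta_n-F(s\mathbf b)|\le3\xi$ for large $N$.

Lemma~\ref{lem:stack} gives $W(F(s\mathbf a),F(s\mathbf b))\le s\delta\le\delta$. Lemma~\ref{lem:width} then gives $|\ctr(F(s\mathbf a))-F(s\mathbf b)|\le\eps'$. Therefore, on $\mathcal G$,
\[
 |\widehat\theta_n-\theta_n|\le\tfrac12(\eps-\eps')+\eps'+3\xi\le\eps\qquad\text{for all }n\in[N/A,N].
\]
This proves Eq.~\ref{si:goal} and completes Theorem~\ref{th:joint}.\qed

\end{document}
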